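# Unitary transformations, finite variance and distribution free versions of Gaussian procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ random vectors, of any dimension, with a constant conditional mean and with conditional (uncentred) second moments bounded by the identity. We show that every rule with $k$ possible decisions in the corresponding Gaussian shift model has a version for these data in which each decision is at most $2k$ times as probable, whatever the law of the data. The order $k$ is optimal up to a factor $\sqrt{\log k}$. The construction extends Khmaladze's unitary transformation from linear functionals to arbitrary statistics.

For simple hypotheses, it turns any critical region for a Brownian bridge into a goodness of fit test with guaranteed level for every $n\ge2$ and unchanged local power. For independent, identically distributed vectors with known bounds on the covariance, it gives estimators of the mean with the Gaussian confidence radius up to a factor $1+o(1)$. This holds when $1\le\log(1/\delta)=o(n)$ and $\log(1/\delta)$ is either much larger or much smaller than the effective dimension.

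## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a distribution $F$, and let

$$v_{nF}(\phi)=n^{-1/2}\sum_{i=1}^n\Big[\phi(X_i)-\int\phi\,dF\Big],\qquad \phi\in L_2(F),$$

be their empirical process. Khmaladze [9] constructed unitary operators which turn its limit $v_F$ into a $G$-Brownian bridge, for any chosen $G\ll F$. In coordinates, one replaces $X_i$ by $Z_i=(\psi_1(X_i),\psi_2(X_i),\dots)$ with suitable centred orthonormal $\psi_j$. One then treats the average of the $Z_i$ as a Gaussian vector.

Only second moments enter this construction, but its conclusion is a limit theorem. The $\psi_j$ may be merely square integrable, and for a given $n$ the average may be far from Gaussian. Our question is how much of Gaussian statistics follows from second moments alone, for a given $n$.

Let $Z_1,\dots,Z_n$ be random vectors with finitely or countably many coordinates. Suppose that, for every finitely supported $z$ and every $i$,

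$$E[\langle z,Z_i\rangle\mid Z_1,\dots,Z_{i-1}]=\langle z,\mu\rangle,\qquad E[\langle z,Z_i\rangle^2\mid Z_1,\dots,Z_{i-1}]\le|z|^2. \tag{1}$$

Here $|\cdot|$ is the $\ell_2$-norm, and necessarily $|\mu|\le1$. Denote by $\mathcal P_\mu$ the class of all laws satisfying (1). We compare it with the Gaussian observation

$$Y=\mu+t^{-1/2}\xi, \tag{2}$$

where $\xi$ has independent standard normal coordinates. The law of $Y$ is denoted $Q_{\mu,t}$. The following special case of Theorem 2 shows the kind of answer we obtain.

**Proposition 1.** *Let $H_0$ and $H_1$ be arbitrary subsets of the unit ball of $\ell_2$. Suppose that a test based on (2), with $t=n$, has error probabilities at most $\alpha$ on $H_0$ and $\beta$ on $H_1$. Then there is a randomized test based on $Z_1,\dots,Z_n$ whose error probabilities are at most $4\alpha$ and $4\beta$ under all laws satisfying (1).*

No convexity or entropy condition is imposed on the hypotheses, and the data need have no densities. The bound is multiplicative, so exponentially small errors keep their exponents.

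Let us place this among earlier comparisons with the Gaussian model. Asymptotic equivalence [15, 16] transfers all problems with bounded loss. It requires smooth densities and controls additive errors. Channel universality, as in [10], concerns a known smooth channel and dilute priors. Inequalities between second moments for two experiments underlie the "less noisy" order [14]. In our setting the law of the noise is unknown, and one rule has to serve all of $\bigcup_\mu\mathcal P_\mu$.

Under finite variance, Gaussian performance has usually been established one problem at a time. The central example is estimation of a mean with confidence $1-\delta$.

- Catoni [2] obtained the Gaussian constant on the line.
- Lugosi and Mendelson [12] obtained the Gaussian rate in $\mathbb R^d$, with large constants.
- Lee and Valiant [11] obtained the Gaussian constant when the effective dimension is much larger than $\log^2(1/\delta)$.
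- When $\log(1/\delta)$ dominates the dimension, combining one-dimensional estimators loses Jung's factor $\sqrt{2d/(d+1)}$. Gupta, Hopkins and Price [6] reduced this factor slightly, and left open whether it can be removed.

Corollary 6 removes it. It also covers all effective dimensions much larger than $\log(1/\delta)$.

Our starting point is classical. It is the correspondence between Gaussian exponentials and products over a Poisson sample, see Itô [8] and Dynkin and Mandelbaum [4], which is closely related to Hoeffding's variance formula [7]. We use it at all values of $\mu$ at once, and as an inequality. The correspondence does not preserve positivity, and we recover probabilities from it by taking squares.

Section 2 constructs the transformation. Section 3.1 contains the main theorem and its version for centred covariances. Section 3.2 returns to goodness of fit, and Sections 3.3 and 3.4 treat estimation. Section 4 shows by examples what cannot be improved. Throughout, $c$ and $C$ are positive absolute constants, which may change from line to line. We make no claims about computational cost.

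## 2. Preliminaries: transformation of statistics

Fix $t>0$, and let $N$ be a Poisson variable with mean $t$, independent of the data. In this section the sequence $Z_i$ is infinite. This is no restriction: for the purpose of proofs, a finite sequence can be continued by $Z_i=\mu$, which respects (1).

For finitely supported real $z$ put

$$e_z(y)=\exp\big(t\langle z,y\rangle-t|z|^2/2\big),\qquad \Gamma e_z=\prod_{i=1}^N\big(1+\langle z,Z_i\rangle\big). \tag{3}$$

The functions $e_z$ are linearly independent, so $\Gamma$ extends linearly to their span $\mathcal D$. Note that $\Gamma1=1$.

**Lemma 1.** *For $S\in\mathcal D$, every $\mu$ and every $P\in\mathcal P_\mu$,*

$$E_P\,\Gamma S=\int S\,dQ_{\mu,t},\qquad E_P(\Gamma S)^2\le\int S^2\,dQ_{\mu,t}. \tag{4}$$

*Proof.* Let $S=\sum_j a_je_{z_j}$. Let $V_i$ be the vector with coordinates $a_j\prod_{r\le i}(1+\langle z_j,Z_r\rangle)$, so that $V_0=a$. Consider the matrices

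$$A^{(i)}_{jl}=E\big[(1+\langle z_j,Z_i\rangle)(1+\langle z_l,Z_i\rangle)\mid Z_1,\dots,Z_{i-1}\big],\qquad A_{jl}=1+\langle z_j+z_l,\mu\rangle+\langle z_j,z_l\rangle.$$

By (1), $0\preceq A^{(i)}\preceq A$. Write $\circ$ for the entrywise product, which preserves positive semidefiniteness by Schur's theorem. For any fixed $M\succeq0$,

$$E[V_i^TMV_i\mid Z_1,\dots,Z_{i-1}]=V_{i-1}^T(M\circ A^{(i)})V_{i-1}\le V_{i-1}^T(M\circ A)V_{i-1}.$$

Start at $i=N$ with the matrix of ones and iterate down to $i=1$. This gives

$$E[(\Gamma S)^2\mid N]\le\sum_{j,l}a_ja_lA_{jl}^N.$$

Now

$$EA_{jl}^N=\exp\big(t\langle z_j+z_l,\mu\rangle+t\langle z_j,z_l\rangle\big)=\int e_{z_j}e_{z_l}\,dQ_{\mu,t},$$

which proves the inequality. The equality follows from

$$E_P\Gamma e_z=E(1+\langle z,\mu\rangle)^N=e^{t\langle z,\mu\rangle}=\int e_z\,dQ_{\mu,t}.\qquad\square$$

The class $\bigcup_\mu\mathcal P_\mu$ is not dominated. We therefore have to check that $\Gamma$ extends in the same way for all its members.

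**Lemma 2.** *For every $S\in L_4(Q_{0,t})$ there is a measurable function $\Gamma S$ of $(N,Z_1,\dots,Z_N)$, not depending on $P$ or $\mu$, which satisfies (4) for all $\mu$ and all $P\in\mathcal P_\mu$. The map $\Gamma$ is linear, almost surely under each such $P$.*

*Proof.* The space $\mathcal D$ is dense in $L_4(Q_{0,t})$. Indeed, suppose $g\in L_{4/3}$ annihilates all $e_z$. Its conditional expectations given finitely many coordinates then have zero Laplace transform, so $g=0$.

The density of $Q_{\mu,t}$ with respect to $Q_{0,t}$ has second moment $e^{t|\mu|^2}\le e^t$. Hence

$$\int S^2dQ_{\mu,t}\le e^{t/2}\|S\|_4^2$$

uniformly in $\mu$.

Choose $S_j\in\mathcal D$ with $\|S_j-S\|_4\le2^{-j}$. By Lemma 1, the $L_2(P)$-norms of $\Gamma S_{j+1}-\Gamma S_j$ are summable for every $P$. Thus $\Gamma S_j$ converges almost surely and in $L_2(P)$. Define $\Gamma S$ as the pointwise limit where it exists, and as $0$ elsewhere. Linearity and (4) pass to the limit. $\square$

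**Remark.** In finite dimension the transformation is explicit. If $m(\mu)=\int S\,dQ_{\mu,t}$, then

$$\Gamma S=\prod_{i=1}^N\big(1+t^{-1}\langle Z_i,\nabla\rangle\big)\,m(0).$$

This is true for $S=e_z$, and for fixed data the right side is continuous in $S\in L_4$. A linear statistic $\langle z,Y\rangle$ is mapped to $t^{-1}\sum_{i\le N}\langle z,Z_i\rangle$. So, on linear statistics, $\Gamma$ gives a Poisson version of the transformed empirical process of [9].

## 3. The main result and its corollaries

By Lemma 2, a Gaussian estimator can be moved to the sample with the same bias and no larger variance. An indicator, however, is moved to a statistic which may be negative or very large.

The way around this is geometric. The indicators of the $k$ decisions add up to one, and so do their images. The vector of images therefore stays at distance at least $k^{-1/2}$ from the origin, and its squared coordinates can be safely normalized.

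### 3.1. The case of finitely many decisions

A *Gaussian rule* is a collection of measurable functions $S_1,\dots,S_k\ge0$ of $Y$ with sum $1$. It takes decision $a$ with probability

$$q_a(\mu,t)=\int S_a\,dQ_{\mu,t}.$$

**Theorem 2.** *Let $0<t\le n$. For every Gaussian rule there is a randomized decision $\hat a$, based on $Z_1,\dots,Z_n$, such that*

$$P(\hat a=a)\le\frac{k}{\Pr(N\le n)}\,q_a(\mu,t)\le2k\,q_a(\mu,t) \tag{5}$$

*for all $a$, all $\mu$ and all $P\in\mathcal P_\mu$.*

*Proof.* Put $T_a=\Gamma S_a$. By linearity we may choose versions with $\sum_aT_a=1$ everywhere. Then $\sum_aT_a^2\ge1/k$.

Draw $N$ from the Poisson distribution conditioned on $N\le n$, compute the $T_a$, and take decision $a$ with probability

$$\frac{T_a^2}{\sum_bT_b^2}\le kT_a^2.$$

By Lemma 2,

$$P(\hat a=a)\le k\,E_P[T_a^2\mid N\le n]\le\frac{k}{\Pr(N\le n)}\int S_a^2\,dQ_{\mu,t}.$$

Now use $S_a^2\le S_a$. Finally, $\Pr(N\le n)\ge1/2$, because a Poisson variable with integer mean $n$ has median $n$. $\square$

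Proposition 1 is the case $k=2$, $t=n$. With $t=n-n^{2/3}$, its factor $4$ becomes $2+o(1)$.

Condition (1) bounds uncentred moments. To pass to covariances we use the following theorem of Lugosi and Mendelson [12]. Let $L\ge1$ and $m\ge CL$. From $m$ independent, identically distributed (i.i.d.) vectors in $\mathbb R^d$, with mean $\mu$ and covariance $\Sigma$, one can construct an estimator $\tilde\mu$ such that

$$|\tilde\mu-\mu|^2\le C\,\frac{\operatorname{tr}\Sigma+\|\Sigma\|L}{m}\qquad\text{with probability at least }1-e^{-L}. \tag{6}$$

**Corollary 3.** *Let $X_1,\dots,X_n$ be i.i.d. with mean $\mu$ and covariance at most the identity, and let a Gaussian rule with $k$ decisions be given. In each case below there is one decision $\hat a$ which works for all such laws.*

*(i) If $|\mu|\le\Delta$ for a known $\Delta$, then in any dimension, finite or not,*

$$P(\hat a=a)\le2k\,q_a\big(\mu,n/(1+\Delta^2)\big).$$

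*(ii) If $0<\varepsilon<1$ and the dimension is $d\le c\varepsilon^2n$, then for all $\mu\in\mathbb R^d$,*

$$P(\hat a=a)\le2k\,q_a\big(\mu,(1-\varepsilon)n\big)+e^{-c\varepsilon^2n}.$$

*Proof.* (i) The vectors $Z_i=X_i/\sqrt{1+\Delta^2}$ satisfy (1). Their Gaussian counterpart with $t=n$, multiplied by $\sqrt{1+\Delta^2}$, has law $Q_{\mu,n/(1+\Delta^2)}$. Apply Theorem 2.

(ii) Apply (6) to the first $m=\lfloor\varepsilon n/2\rfloor$ observations, with $L=c\varepsilon^2n$. If $c$ is small, then $|\tilde\mu-\mu|^2\le\varepsilon/2$ outside an event of probability $e^{-L}$. This remains true after $\tilde\mu$ is rounded to a fine grid, which removes questions of measurability.

Given $\tilde\mu$, apply Theorem 2 to the remaining vectors $(X_i-\tilde\mu)/\sqrt{1+\varepsilon/2}$ and to the correspondingly shifted and rescaled rule. Take

$$t=(1+\varepsilon/2)(1-\varepsilon)n\le n-m.\qquad\square$$

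In this sense Gaussian noise is least favourable. Take any set of means in the ball $|\mu|\le\Delta$ and any nonnegative loss with $k$ decisions. Let $R(n)$ be the minimax risk over the laws in (i), and let $R_G(t)$ be the minimax risk in (2). Since Gaussian samples belong to the class,

$$R_G(n)\le R(n)\le2k\,R_G\big(n/(1+\Delta^2)\big).$$

### 3.2. Mapping to Brownian bridge for finite $n$

Let $G\ll F$ be distributions on $\mathbb R^d$, and put $l=\sqrt{dG/dF}$. Let $K$ be the unitary operator of [9, Section 3.1], the reflection of $L_2(F)$ which exchanges $l$ and $1$. If $G=F$, take the identity.

Choose an orthonormal basis $(r_j)$ of the centred functions in $L_2(G)$, and put

$$\psi_j=K(lr_j),\qquad Z_i=(\psi_j(X_i))_j.$$

The $\psi_j$ are orthonormal in $L_2(F)$. They are centred, because $\langle\psi_j,1\rangle_F=\langle lr_j,l\rangle_F=0$. The variables $\xi_j=v_F(\psi_j)$ are the coordinates $v_G(r_j)$ of the transformed bridge.

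Any critical region for $v_G$, such as that of Kolmogorov–Smirnov, is thus a Borel set $A$ of sequences $\xi$. For $n\ge2$ let

$$t=n-n^{2/3},\qquad S(y)=1_A(\sqrt t\,y).$$

Reject the hypothesis $F$ with probability

$$\varphi_n=1_{\{N\le n\}}\min\{1,(\Gamma S)^2\}.$$

**Theorem 4.** *Suppose $\Pr(\xi\in A)\le\alpha$.*

*(i) For every $n\ge2$, $E_F\varphi_n\le\alpha$. The same bound holds whenever the $Z_i$ satisfy (1) with $\mu=0$.*

*(ii) Let $F^{(n)}$ be alternatives with $\sqrt n\,\big(\sqrt{dF^{(n)}}-\sqrt{dF}\big)\to\frac12h\sqrt{dF}$ in quadratic mean. Then*

$$E_{F^{(n)}}\varphi_n\to\Pr\big(\xi+(\langle h,\psi_j\rangle_F)_j\in A\big).$$

*Proof.* (i) By Lemma 2, $E\varphi_n\le E(\Gamma S)^2\le\Pr(\xi\in A)$.

(ii) Work under $F$ and fix a finitely supported $z$. In probability,

$$N/n\to1,\qquad t^{-1/2}\max_{i\le N}|\langle z,Z_i\rangle|\to0,\qquad t^{-1}\sum_{i\le N}\langle z,Z_i\rangle^2\to|z|^2.$$

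Expanding the logarithm in (3), we obtain

$$\Gamma e_{z/\sqrt t}=\exp\Big(\sum_jz_jv_{nF}(\psi_j)-|z|^2/2\Big)+o_P(1).$$

Let $s$ be a finite linear combination of the functions $\exp(\langle z,\cdot\rangle-|z|^2/2)$, and put $S'(y)=s(\sqrt t\,y)$. By the last display, $(\Gamma S',v_{nF}(h))$ converges in law to $(s(\xi),v_F(h))$. Also, for all $n$,

$$E(\Gamma S-\Gamma S')^2\le E\big(1_A(\xi)-s(\xi)\big)^2,$$

and the right side can be made arbitrarily small. Since $\Pr(N\le n)\to1$, it follows that $(\varphi_n,v_{nF}(h))$ converges in law to $(1_A(\xi),v_F(h))$.

The log-likelihood ratio equals $v_{nF}(h)-\|h\|_F^2/2+o_P(1)$. Le Cam's third lemma now gives the claim; see [18, Theorem 6.6 and Lemma 25.14]. $\square$

The limit in (ii) is the power of $A$ in the transformed Gaussian problem. Hence the tables for a single Brownian bridge give valid tests for finite $n$, at no cost in local power. No continuity condition on $A$ is needed. We do not treat functions $\psi_j$ which depend on estimated parameters.

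### 3.3. Estimation of the mean

For a continuum of decisions the factor $k$ is useless. We can still square the products (3), now with complex $z$, and a determinant takes the place of $k$. From here on the observations are i.i.d. in $\mathbb R^d$, and $L=\log(1/\delta)>0$.

**Theorem 5.** *Let $0<\sigma\le\tau$ be given, and suppose that $B=EX_1X_1^T$ satisfies $\operatorname{tr}B\le\tau^2$ and $\|B\|\le\sigma^2$. For each bound below there is an estimator, depending only on the data and on $\sigma,\tau,\delta$, which satisfies it with probability at least $1-\delta$:*

$$\sqrt n\,|\hat\mu-\mu|\le\sigma\sqrt{2L}+\sqrt2\,\tau; \tag{7}$$

$$\sqrt n\,|\hat\mu-\mu|\le(1+3\eta)\,\tau,\qquad\text{provided }\ \eta:=(\sigma^2L/\tau^2)^{1/4}\le1/2. \tag{8}$$

To define the estimators, take $0<\rho\le\rho'$ and put

$$v=\frac{\rho'-\rho}{2n},\qquad\kappa=\frac{\rho\rho'}{\rho+\rho'}.$$

For $\zeta\in\mathbb C^d$ let $\Pi(\zeta)=\prod_{j\le n}(1+\langle X_j,\zeta\rangle)$, where the bracket is bilinear. Let $x$ and $y$ be independent centred Gaussian vectors with covariances $\rho I/(2n)$ and $\rho'I/(2n)$. Averaging over them, with the data fixed, define

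$$W(m)=\frac{E_{x,y}\big[\,|\Pi(x+iy)|^2e^{-2n\langle m,x\rangle}\big]}{\prod_{j\le n}(1+v|X_j|^2)},\qquad m\in\mathbb R^d.$$

**Lemma 3.** *For any data, $W$ has a unique minimizer $\hat\mu$, and*

$$W(m)\ge\exp\big(n\kappa|m-\hat\mu|^2\big)\qquad\text{for all }m.$$

*Proof.* We show first that $W\ge1$. Write $y=y_1+y_2$, with independent Gaussian terms of covariances $\rho I/(2n)$ and $vI$. The law of $\zeta=x+iy_1$ is invariant under multiplication by unimodular complex numbers. Therefore the entire function $\Pi(\zeta+iy_2)e^{-n\langle m,\zeta\rangle}$ has mean $\Pi(iy_2)$ over $\zeta$. By Jensen's inequality, the numerator of $W$ is at least

$$E|\Pi(iy_2)|^2=E\prod_j\big(1+\langle X_j,y_2\rangle^2\big).$$

Frenkel [5] proved that $E\prod g_j^2\ge\prod Eg_j^2$ for centred, jointly Gaussian $g_j$. Applying this to each term of the expanded product gives the lower bound $\prod_j(1+v|X_j|^2)$. Hence $W\ge1$.

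Next put $b=n/\rho$ and $b'=n/\rho'$. Let $\gamma$ be the density of $N(0,b'I)$, and let

$$g=\prod_j\big(1-\langle X_j,\nabla\rangle\big)\gamma.$$

Integration by parts gives

$$\int e^{\langle\zeta,u\rangle}g(u)\,du=\Pi(\zeta)\,e^{b'\langle\zeta,\zeta\rangle/2}.$$

By Plancherel's theorem, for each $x$,

$$\int|\Pi(x+iy)|^2e^{-b'|y|^2}dy=(2\pi)^de^{-b'|x|^2}\int e^{2\langle x,u\rangle}g(u)^2du.$$

Multiply by $e^{-b|x|^2-2n\langle m,x\rangle}$ and integrate over $x$. Up to a positive factor not depending on $m$, we find that $W(m)$ equals

$$\int g(u)^2\exp\Big(\frac{|u-nm|^2}{b+b'}\Big)du.$$

Since $n^2/(b+b')=n\kappa$, the function $W(m)e^{-n\kappa|m|^2}$ is the Laplace transform of a positive measure. Thus $\log W(m)-n\kappa|m|^2$ is convex. It follows that the minimizer exists and is unique, and that

$$\log W(m)\ge\log W(\hat\mu)+n\kappa|m-\hat\mu|^2.$$

Together with $W\ge1$, this proves the lemma. $\square$

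*Proof of Theorem 5.* Put

$$\mu'=E\frac{X_1}{1+v|X_1|^2},\qquad B'=E\frac{X_1X_1^T}{1+v|X_1|^2}\preceq B.$$

For fixed $x$ and $y$,

$$E\,\frac{|1+\langle X_1,x+iy\rangle|^2}{1+v|X_1|^2}=1-v\operatorname{tr}B'+2\langle\mu',x\rangle+\langle B'x,x\rangle+\langle B'y,y\rangle.$$

Use independence and $1+s\le e^s$, and then average over $x$ and $y$. If $\rho'\sigma^2<1$, Lemma 3 gives

$$E\,e^{n\kappa|\hat\mu-\mu'|^2}\le EW(\mu')\le e^{-nv\operatorname{tr}B'}\det(I-\rho B')^{-1/2}\det(I-\rho'B')^{-1/2}. \tag{9}$$

For (7), take $\rho'=\rho$. Then $v=0$, $\mu'=\mu$ and $\kappa=\rho/2$, so (9) reads

$$E\exp\big(\tfrac12\rho n|\hat\mu-\mu|^2\big)\le\det(I-\rho B)^{-1}\le\exp\frac{\rho\tau^2}{1-\rho\sigma^2}.$$

By Markov's inequality, with probability at least $1-\delta$,

$$\tfrac12n|\hat\mu-\mu|^2\le\frac{\tau^2}{1-\rho\sigma^2}+\frac L\rho.$$

The choice $\rho\sigma^2=\sigma\sqrt L/(\tau+\sigma\sqrt L)$ makes the right side equal to $(\tau+\sigma\sqrt L)^2$.

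For (8), take $\rho\sigma^2=\eta^3$ and $\rho'\sigma^2=\eta^2$. Since $-\log(1-s)\le s+s^2$ on $[0,1/2]$, the logarithm of the right side of (9) is at most $\rho\tau^2+\rho'^2\sigma^2\tau^2$. Hence, with probability at least $1-\delta$,

$$n|\hat\mu-\mu'|^2\le\frac{1+\eta}{\rho}\big(L+\rho\tau^2+\rho'^2\sigma^2\tau^2\big)=(1+\eta)(1+2\eta)\tau^2.$$

For any unit vector $u$, the Cauchy–Schwarz inequality gives

$$\langle u,\mu-\mu'\rangle=E\Big[\langle u,X_1\rangle\frac{v|X_1|^2}{1+v|X_1|^2}\Big]\le\sigma\tau\sqrt v.$$

Thus $\sqrt n\,|\mu-\mu'|\le\eta\tau$, and (8) follows. $\square$

**Remark.** Averaging exponential bounds over a Gaussian direction is a device of Catoni and Giulini [3]. The additional ingredient here is the imaginary part $y$. It makes $\log W$ strongly convex for every sample, so a centre is found without Jung's theorem.

**Corollary 6.** *Let the mean be arbitrary, and let the covariance satisfy $\operatorname{tr}\Sigma\le\tau^2$ and $\|\Sigma\|\le\sigma^2$, with $0<\sigma\le\tau$ known. Let $d,\sigma,\tau,\delta$ vary with $n$ so that $1\le L=o(n)$ and $\sigma^2L/\tau^2$ tends either to $\infty$ or to $0$. Then there are estimators such that, uniformly over these laws, with probability at least $1-\delta$,*

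$$|\hat\mu-\mu|\le(1+o(1))\,\frac{\tau+\sigma\sqrt{2L}}{\sqrt n}.$$

*Proof.* Put $L'=L+\log2$ and $m=\lceil\sqrt{nL}\,\rceil$. Then $m/L\to\infty$ and $m/n\to0$. By (6), applied to the first $m$ observations, with probability at least $1-\delta/2$,

$$|\tilde\mu-\mu|^2\le D:=C(\tau^2+\sigma^2L')/m.$$

Note that $D\le DL=o(\tau^2+\sigma^2L)$.

Given such a $\tilde\mu$, the remaining vectors $X_i-\tilde\mu$ satisfy the conditions of Theorem 5 with $\tau^2+D$ and $\sigma^2+D$. Apply that theorem with $L'$.

If $\sigma^2L/\tau^2\to\infty$, then $L\to\infty$, and the right side of (7) is $(1+o(1))\sigma\sqrt{2L}$. If $\sigma^2L/\tau^2\to0$, then $\eta\to0$, and the right side of (8) is $(1+o(1))\tau$. $\square$

For Gaussian data with $\operatorname{tr}\Sigma=\tau^2$ and $\|\Sigma\|=\sigma^2$, the sample mean is minimax for this criterion. In both regimes its error quantile is asymptotic to the stated radius. The constant $1$ is therefore optimal.

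When $\sigma^2L\asymp\tau^2$ we do not determine the optimal constant. There (7) exceeds the Gaussian concentration bound by a factor $\sqrt2$ in the term $\tau$ only.

### 3.4. Arbitrary norms

Let $\|y\|=\max_{v\in V}\langle v,y\rangle$ be a norm on $\mathbb R^d$, where $V$ is the dual unit ball. Put

$$\sigma=\max_{v\in V}|v|,\qquad w=E\|\xi\|,$$

so that $\sigma\le Cw$. For standard Gaussian noise the concentration bound is $\sigma\sqrt{2L}+w$.

Heavy tailed versions, with unspecified constants, are given in [13] in terms of a Rademacher average, and in [1] by chaining. We borrow the chaining idea and keep the Gaussian constant in the confidence term.

**Theorem 7.** *For every $0<\varepsilon\le1$ and $0<\delta<1$ there is an estimator such that, whenever $EX_1X_1^T\preceq I$, with probability at least $1-\delta$,*

$$\sqrt n\,\|\hat\mu-\mu\|\le(1+\varepsilon)\,\sigma\sqrt{2L}+Cw/\varepsilon.$$

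*Proof.* By Talagrand's majorizing measure theorem [17], there are sets $V_j\subset V$, with $V_0=\{0\}$ and $|V_j|\le2^{2^j}$, whose nearest point maps $\pi_j$ satisfy

$$\sup_{v\in V}\sum_{j\ge0}2^{j/2}|v-\pi_jv|\le Cw. \tag{10}$$

Let $m=\lceil1/\varepsilon\rceil+1$. Let $J$ be the largest integer with $2^J\le\max(1,\varepsilon^2L)$.

For each subspace $H$ spanned by an $m$-tuple from $V_J$, apply (7) to the orthogonal projections of the data on $H$, with $L+1+m2^J$ in place of $L$. This gives an estimator $\hat\mu_H$ with radius

$$r=n^{-1/2}\Big(\sqrt{2m}+\sqrt{2(L+1+m2^J)}\Big).$$

For each $j\ge J$ and each nonzero $u\in V_{j+1}-V_j$, apply (7) to the numbers $\langle u,X_i\rangle$, with $L+2^{j+3}$ in place of $L$. Since $L\le2^{j+1}/\varepsilon^2$, the resulting interval for $\langle u,\mu\rangle$ has length at most $C2^{j/2}|u|/(\varepsilon\sqrt n)$.

Let $M$ be the set of points $\theta$ of the Euclidean unit ball which are compatible with all these confidence sets. It is compact and convex, and

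$$P(\mu\notin M)\le e^{-L}\Big(e^{-1}+\sum_{j\ge0}2^{2^{j+2}}e^{-2^{j+3}}\Big)\le\delta.$$

Telescoping and using (10), we obtain

$$|\langle v-\pi_Jv,\theta-\theta'\rangle|\le\frac{Cw}{\varepsilon\sqrt n}\qquad(v\in V,\ \theta,\theta'\in M). \tag{11}$$

If $M$ is empty, put $\hat\mu=0$. Otherwise choose, measurably, a point $\hat\mu\in M$ which minimizes $\max_{\theta\in M}\|\theta-\hat\mu\|$. Call the minimum $R$.

By the minimax theorem there is a probability measure $\nu$ on $M\times V$ with

$$R=\min_{\theta'\in M}\int\langle v,\theta-\theta'\rangle\,d\nu.$$

Take for $\theta'$ the barycentre $\bar\theta=\int\theta\,d\nu\in M$. By (11),

$$R\le\lambda+\frac{Cw}{\varepsilon\sqrt n},\qquad\text{where }\ \lambda=\int\langle\pi_Jv,\theta-\bar\theta\rangle\,d\nu.$$

We bound $\lambda$ by Maurey's sampling method. Draw $(\theta_l,v_l)$, $l\le m$, independently from $\nu$. Let $u_l=\pi_Jv_l$, let $\bar u$ be their average, and let $H$ be their span. The sample covariance

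$$\frac1m\sum_l\langle u_l-\bar u,\theta_l\rangle=\frac1m\sum_l\langle u_l-\bar u,\ \operatorname{proj}_H\theta_l-\hat\mu_H\rangle$$

has expectation $(1-1/m)\lambda$. It never exceeds

$$r\Big(\frac1m\sum_l|u_l-\bar u|^2\Big)^{1/2}\le r\sigma.$$

Hence $\lambda\le(1+\varepsilon)r\sigma$.

Finally, $m\le3/\varepsilon$ and $m2^J\le3/\varepsilon+3\varepsilon L$. Therefore

$$\sqrt n\,R\le(1+C\varepsilon)\sigma\sqrt{2L}+Cw/\varepsilon.$$

On the event $\mu\in M$ we have $\|\hat\mu-\mu\|\le R$. Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. $\square$

## 4. Two illustrations

The factor $k$ in Theorem 2 came from a crude use of the Cauchy–Schwarz inequality. Our first example shows that it is nevertheless nearly right.

**Proposition 8.** *For $k\ge7$ and all sufficiently large $n$, the factor $2k$ in (5), with $t=n$, cannot be replaced by a number smaller than $ck/\sqrt{\log k}$. This is so even for i.i.d. observations in $\mathbb R^k$.*

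*Proof.* Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Define $s$ by $1-\Phi(s)=1/k$. Then $1\le s\le\sqrt{2\log k}$, and Mills' inequality gives $e^{s^2/2}\ge ck/s$.

Put $p=s^2/n$. Under $P_a$, let an observation equal $p^{-1/2}$ times the $a$th unit vector with probability $p$, and $0$ otherwise. Condition (1) holds, and the mean $\mu_a$ is $\sqrt p$ times that unit vector.

Consider the Gaussian rule which names the smallest coordinate of $Y$. For this rule,

$$q_a(\mu_a,n)=\int\phi(x+s)\Phi(x)^{k-1}dx.$$

With $u=s(s-x)$ we have $\phi(x+s)\le\phi(2s)e^{2u}$. The normal hazard rate at $x$ is at least $x$, so $1-\Phi(x)\ge k^{-1}e^{u/2}$ for $0\le x\le s$. Splitting the integral at $0$ and $s$, we get

$$q_a(\mu_a,n)\le2^{1-k}+\frac{\phi(2s)}s\Big(\int_0^\infty e^{2u}\exp\big(-\tfrac12e^{u/2}\big)du+\frac12\Big)\le\frac{Ce^{-2s^2}}s.$$

On the other hand, when all observations vanish, any rule takes some decision $a$ with probability at least $1/k$. For this $a$ and large $n$,

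$$P_a(\hat a=a)\ge\frac{(1-p)^n}k\ge\frac{e^{-s^2}}{2k}.$$

The ratio of the two probabilities is at least $cse^{s^2}/k\ge ck/s$. $\square$

Our second example shows that Corollary 3 needs some restriction on the means or on the dimension. Let $\Delta>2$, $p=\Delta^{-2}$ and $d=\lceil e^\Delta\rceil$. Under the hypothesis, let the coordinates of $X_1$ be $\Delta(\beta_j-p)$, with independent Bernoulli($p$) variables $\beta_j$. Under the $j$th alternative, freeze $\beta_j$ at $1$. All these laws have covariance at most $I$.

For a sample of size $n$, the likelihood ratio of the uniform mixture of the alternatives has variance at most $\Delta^{2n}/d$ under the hypothesis. For any fixed $n$ this tends to $0$ as $\Delta\to\infty$, so no test does asymptotically better than guessing. Yet a single Gaussian observation with the same means suffices: both errors of the test $\max_jY_j>\Delta/2$ tend to $0$.
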